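\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\slack}[1]{\langle #1\rangle}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}
\newcommand{\tG}{\tilde{\mathcal G}}

\title{A Short Proof of the $L_1$ and $\mathcal H_\infty$ Interval Observer
Design Theorem for Bounded Jacobian Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the interval observer
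design theorem of Khajenejad, Pati and Yong. The theorem covers discrete-time
(DT) and continuous-time (CT) systems with bounded uncertainties whose
nonlinearities, including the propagated output nonlinearity, have bounded
Jacobians. It gives two mixed-integer programs whose feasible points yield
correct observers that are input-to-state stable with respect to the widths of
the noise and input intervals. The infima of the programs are the best $L_1$ and
$\mathcal H_\infty$ gains of a linear comparison system for the framer error.
We obtain correctness from one positive system for the distances between the
state and its bounds, and the four design conditions from one cycle of three
implications. In the $\mathcal H_\infty$ case, one Neumann series supplies a
diagonal certificate for both time domains, which is checked by a matrix--vector
product. The proof needs no embedding-system theory, bounded real lemma, convex
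duality or Perron--Frobenius theory. We restore one absolute value that is
missing from the printed CT constraints, and show that it is needed.
\end{abstract}

\section{Introduction}

When only bounds on the disturbances of a system are known, a natural state
estimate is a box that is guaranteed to contain the state. An interval observer
propagates such a box, and its gains are chosen to keep the box small.
Khajenejad, Pati and Yong \cite[Theorem 2]{KPY} showed how to choose the gains for
DT and CT systems with bounded Jacobians, by minimizing the $L_1$ or
$\mathcal H_\infty$ gain of a positive linear system that dominates the width of
the box. This paper proves their theorem, with both necessity and sufficiency,
from calculus and elementary linear algebra.

\subsection{Literature Review}

The design in \cite{KPY} unifies those of \cite{KY,PKDY}; its computational side
is pursued in \cite{PKY}. Its proof has two layers. The first establishes
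correctness and an error bound, using decomposition functions \cite{KSY},
interval bounds for linear maps \cite{Efimov} and the framer property of
embedding systems \cite{KYtight}. The second invokes four separate theorems on
positive systems: \cite{Chen} and \cite{Briat} for the DT and CT $L_1$ gains, and
\cite{Najson} and \cite{TL} for the DT and CT $\mathcal H_\infty$ gains.

The last two carry the main difficulty, which is to show that the storage matrix
can be taken diagonal. Other proofs of this fact use semidefinite relaxation of
positive quadratic programs \cite{Rantzer} or duality \cite{EPA}, and the DT case
can be reduced to the CT case by the Perron--Frobenius theorem \cite{MEH}. A
recent common treatment of the $L_1$ lemma and the Kalman--Yakubovich--Popov lemma
rests on separating hyperplanes \cite{VMR}. The closest work to ours is that of
Sootla, Zheng and Papachristodoulou \cite[Corollary 1]{SZP}, who show in CT that a
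diagonal solution is the entrywise ratio of two positive vectors. They quote the
existence of these vectors from earlier work, including \cite{RantzerKYP}, and
verify the solution through the bounded real lemma, local Riccati equations and
Schur complements. The vector inequalities are derived from the static gain in
\cite[Proposition 4.4]{OKL}.

Several ideas below are therefore not new. The ratio formula is in \cite{SZP}.
Its version for stability alone is classical \cite{BP}, and is checked on a
positive vector in \cite[Proposition 1]{Rantzer}. The role of the static gain,
and essentially our $L_1$ certificate, are in \cite[Theorems 3 and 5]{Rantzer}.
Positivity of one-sided errors is the original idea behind interval observers
\cite{GRH}.

Our contribution is a shorter route, which saves work in three places.
\begin{enumerate}
\item The mean value theorem turns the one-sided errors of the nonlinear observer
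into a linear time-varying positive system. This replaces the theory of embedding
systems.
\item The vectors behind the $\mathcal H_\infty$ certificate are given by one
Neumann series, with all residuals equal to $\one$. No existence theorem or
perturbation argument is needed, even for reducible matrices.
\item The certificate is checked on the design inequalities themselves, with no
Schur complement or Riccati equation. The same vectors serve in DT and CT, so
neither case has to be reduced to the other.
\end{enumerate}
None of the cited results is used in the proofs. Remark~\ref{rem:reading} lists
the places where the printed statement in \cite{KPY} has to be corrected or
interpreted.

\section{Preliminaries}

\emph{Notation.} Inequalities and $|\cdot|$ are entrywise, $\succ$ and $\prec$
denote definiteness, $\one$ is a vector of ones, and $(a,b)$ is a stacked column
vector. The symbol $\|\cdot\|_s$ is the vector $s$-norm or the matrix norm it
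induces. We put $M^\oplus=\max(M,0)$ and $M^\ominus=M^\oplus-M$. A square matrix
has diagonal part $M^{\rm d}$ and off-diagonal part $M^{\rm nd}$, and
$M^{\rm m}=M^{\rm d}+|M^{\rm nd}|$. The two time domains are treated together:
\[
\begin{array}{c|cccccccc}
 &\sigma&x_t^+&\int_0^\tau&M^\uparrow&M^\downarrow&|M|^*
 &\text{stable}&\text{cooperative}\\ \hline
\text{DT}&1&x_{t+1}&\sum_{t=0}^{\tau-1}&M^\oplus&M^\ominus&|M|
 &\text{Schur}&\text{nonnegative}\\
\text{CT}&0&\dot x_t&\int_0^\tau dt&M^{\rm d}+M^{{\rm nd},\oplus}
 &M^{{\rm nd},\ominus}&M^{\rm m}&\text{Hurwitz}&\text{Metzler}
\end{array}
\]
Thus $M=M^\uparrow-M^\downarrow$, $|M|^*=M^\uparrow+M^\downarrow$,
$M^\downarrow\ge0$, and $M^\uparrow$ is cooperative. In CT, inputs are measurable,
solutions are locally absolutely continuous, and differential relations hold
almost everywhere.

\begin{definition}[Slack and Width]
For vectors $a,\ov a,\un a$, not assumed to be ordered, the slack is
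$\slack a=(\ov a-a,\ a-\un a)$ and the width is $\delta_a=\ov a-\un a$.
\end{definition}

\begin{definition}[Jacobian Sign-Stability]
A differentiable map $\mu$ on a box is Jacobian sign-stable (JSS) if its Jacobian
$J$ has finite bounds $\un J\le J\le\ov J$ with $\un J_{ij}\ge0$ or
$\ov J_{ij}\le0$ for each $(i,j)$. We put $F_\mu=\ov J^\oplus+\un J^\ominus$, so
that $|J|\le F_\mu$. We also put $\mu_{d,i}(a,a')=\mu_i(c)$, where $c_j=a_j$ if
$\ov J_{ij}>0$ and $c_j=a'_j$ otherwise.
\end{definition}

\begin{proposition}[Propagation of Slacks]\label{prop:slack}
\leavevmode
\begin{enumerate}
\item[(i)] If $b=Ma$, $\ov b=M^\oplus\ov a-M^\ominus\un a$ and
$\un b=M^\oplus\un a-M^\ominus\ov a$, then
\[
\slack b=\begin{bmatrix}M^\oplus&M^\ominus\\M^\ominus&M^\oplus\end{bmatrix}\slack a,
\qquad \delta_b=|M|\delta_a .
\]
The same holds with $M^\uparrow,M^\downarrow,|M|^*$ in place of
$M^\oplus,M^\ominus,|M|$.
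\item[(ii)] If $\mu$ is JSS, $b=\mu(a)$, $\ov b=\mu_d(\ov a,\un a)$ and
$\un b=\mu_d(\un a,\ov a)$, then $\slack b=\Theta\slack a$ for some $\Theta\ge0$
that is bounded uniformly in $a,\ov a,\un a$. If $\delta_a\ge0$, then
$\delta_b\le F_\mu\delta_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), subtract. For (ii), write $\ov b_i=\mu_i(c)$. The mean value theorem gives
$\ov b_i-b_i=\sum_jJ_{ij}(c_j-a_j)$, with $J$ evaluated at an intermediate point.
By the choice of $c$, the $j$-th term is $|J_{ij}|(\ov a_j-a_j)$ or
$|J_{ij}|(a_j-\un a_j)$. The same argument applies to $b_i-\un b_i$. Applied to
$\ov b_i-\un b_i$, it gives $\sum_j|J_{ij}|(\ov a_j-\un a_j)$.
\end{proof}

\begin{proposition}[Positivity]\label{prop:pos}
Let $r_t^+=P_tr_t+b_t$, where $P_t$ is bounded and cooperative, $b_t\ge0$ and
$r_0\ge0$. Then $r_t\ge0$ for all $t$.
\end{proposition}

\begin{proof}
In DT this is induction. In CT, $(r^\ominus)^\top P_tr^\oplus\ge0$, since the
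diagonal of $P_t$ does not contribute. Hence
\[
\tfrac12\tfrac{d}{dt}\|r^\ominus\|_2^2
=-(r^\ominus)^\top(P_tr^\oplus-P_tr^\ominus+b_t)
\le\big(\sup\nolimits_t\|P_t\|_2\big)\|r^\ominus\|_2^2,
\]
and Gr\"onwall's inequality gives $r^\ominus=0$.
\end{proof}

The next fact is the classical diagonal dominance test.

\begin{proposition}[Definiteness from One Vector]\label{prop:dd}
Let $S$ be symmetric with nonpositive off-diagonal entries. If $Sk>0$ for some
$k>0$, then $S\succ0$.
\end{proposition}

\begin{proof}
Write a nonzero vector as $(k_ic_i)_i$. Its quadratic form is
\[
\sum_{i,j}S_{ij}k_ik_jc_ic_j
=\sum_ik_i(Sk)_i\,c_i^2-\sum_{i<j}S_{ij}k_ik_j(c_i-c_j)^2>0. \qedhere
\]
\end{proof}

\section{Problem Formulation}

\noindent\textbf{\emph{System Dynamics.}} The plant, in either time domain, is
\begin{equation}\label{eq:plant}
x_t^+=f(x_t)+Bu_t+Ww_t,\qquad y_t=h(x_t)+Du_t+Vv_t,
\end{equation}
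with $x_t$ in a state space $\mathcal X\subseteq\mathbb R^n$ that is a closed box,
possibly unbounded. The setting is that of \cite{KPY}.

\begin{assumption}[Known Bounds and Signals]\label{as:1}
The signals $u_t,y_t$ are known. So are bounded boxes with
$w_t\in[\un w,\ov w]$, $v_t\in[\un v,\ov v]$, $u_t\in[\un u,\ov u]$ and
$x_0\in[\un x^0,\ov x^0]$.
\end{assumption}

\begin{assumption}[Bounded Jacobians]\label{as:2}
For $x\in\mathcal X$ and $w,u$ in their boxes,
\[
f(x)=Ax+\phi(x),\qquad h(x)=Cx+\psi(x),\qquad
\psi^+(x,w,u)=A_2x+W_2w+B_2u+\rho(x,w,u),
\]
with known matrices and known JSS maps $\phi,\psi,\rho$. Here $\psi^+$ is
$\psi(f(x)+Bu+Ww)$ in DT and $\frac{\partial\psi}{\partial x}(x)(f(x)+Bu+Ww)$ in
CT. We partition $F_\rho=[F^x_\rho\ F^w_\rho\ F^u_\rho]$.
\end{assumption}

Any map with a bounded Jacobian splits in this way: take each entry of the linear
part to be the upper or lower bound of that Jacobian entry. The splitting of
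$\psi^+$ is part of the construction of the observer in \cite[Section 4.1]{KPY}.

\begin{definition}[Correctness and ISS]
Signals $\un x_t,\ov x_t$ are correct framers if $\un x_t\le x_t\le\ov x_t$ for all
$t$. Their error is $e_t=\ov x_t-\un x_t$. With
$\delta=(\delta_w,\delta_v,\delta_u)$, they are input-to-state stable (ISS) if
$\|e_t\|_2\le\beta(\|e_0\|_2,t)+\alpha(\|\delta\|_2)$ for some
$\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$.
\end{definition}

\begin{definition}[$L_1$ and $\mathcal H_\infty$ Gains]
For $s\in\{1,2\}$, let $\|d\|_{\ell_s}=(\int_0^\infty\|d_t\|_s^s)^{1/s}$. The gain
$\|\tG\|_s$ of a linear system $\tG:z^+=\tA z+\tB d$ is the supremum of
$\|z\|_{\ell_s}$ over $\|d\|_{\ell_s}=1$, with $z_0=0$. It is set to $\infty$ if
$\tA$ is not stable. This is the $L_1$ gain for $s=1$ and the $\mathcal H_\infty$
gain for $s=2$.
\end{definition}

\begin{problem}[Robust Observer Design]
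Choose the gains of the observer \eqref{eq:obs} below so that it is correct and
ISS, and so that the gain $\|\tG\|_s$ of its comparison system \eqref{eq:comp} is
as small as possible.
\end{problem}

\section{The Interval Observer}

\subsection{Observer Structure and Framer Property (Correctness)}

Call gains $(L,T,N)$ \emph{admissible} if $T+NC=I$. For such gains, put
\begin{gather*}
M_x=TA-LC-NA_2,\qquad M_w=TW-NW_2,\qquad M_v=(M_xN+L)V,\\
\kappa_t=(TB-NB_2)u_t+(M_xN+L)(y_t-Du_t),\\
\mathcal P=\{(M_w,w),\ (-M_v,v),\ (T,\phi),\ (-L,\psi),\ (-N,\rho)\}.
\end{gather*}
The observer of \cite[Eq.~(28)]{KPY} consists of
\begin{equation}\label{eq:obs}
\begin{aligned}
\ov\xi^+&=M_x^\uparrow\ov\xi-M_x^\downarrow\un\xi
 +\sum_{(M,a)\in\mathcal P}(M^\oplus\ov a-M^\ominus\un a)+\kappa,\\
\ov x&=\ov\xi+(NV)^\ominus\ov v-(NV)^\oplus\un v+N(y-Du),\\
\ov\xi_0&=\ov x^0+(NV)^\oplus\ov v-(NV)^\ominus\un v-N(y_0-Du_0),
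\end{aligned}
\end{equation}
together with the three equations obtained by exchanging upper and lower bars.
Here $\ov\phi=\phi_d(\ov x,\un x)$, $\ov\psi=\psi_d(\ov x,\un x)$ and
$\ov\rho=\rho_d((\ov x,\ov w,\ov u),(\un x,\un w,\un u))$, and the lower bounds are
obtained by the same exchange.\footnote{If a framer leaves $\mathcal X$, project
it coordinatewise onto $\mathcal X$ before evaluating $\phi_d,\psi_d,\rho_d$. This
multiplies each $J_{ij}$ in the proof of Proposition~\ref{prop:slack}(ii) by a
number in $[0,1]$, so that proposition still holds. The right-hand side of the
observer is globally Lipschitz in $(\ov\xi,\un\xi)$, so its solution exists
wherever that of the plant does.}

\begin{theorem}[Correctness]\label{thm:correct}
Under Assumptions~\ref{as:1} and \ref{as:2}, the framers \eqref{eq:obs} are correct
for all admissible gains.
\end{theorem}

\begin{proof}
Let $\xi=x-N(y-Du-Vv)=Tx-N\psi(x)$. Add the zero term $L(y-Du-Vv-Cx-\psi(x))$ to
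$\xi^+=Tx^+-N\psi^+$, and substitute $x=\xi+N(y-Du-Vv)$ in the resulting term
$M_xx$. This gives
\[
\xi^+=M_x\xi+\sum_{(M,a)\in\mathcal P}Ma+\kappa,\qquad x=\xi-NVv+N(y-Du).
\]
Subtract these equations from \eqref{eq:obs}. By Proposition~\ref{prop:slack}(i),
the slack $r=\slack\xi$ satisfies $r_0\ge0$ and
\[
r^+=\begin{bmatrix}M_x^\uparrow&M_x^\downarrow\\M_x^\downarrow&M_x^\uparrow\end{bmatrix}r
+\sum_{(M,a)\in\mathcal P}
\begin{bmatrix}M^\oplus&M^\ominus\\M^\ominus&M^\oplus\end{bmatrix}\slack a,
\qquad
\slack x=r+\begin{bmatrix}(NV)^\ominus&(NV)^\oplus\\(NV)^\oplus&(NV)^\ominus\end{bmatrix}\slack v .
\]
By Proposition~\ref{prop:slack}(ii), the slacks of $\phi,\psi,\rho$ are
combinations of $\slack x,\slack w,\slack u$ with bounded nonnegative
coefficients. Since $\slack w,\slack v,\slack u\ge0$, we obtain $r^+=P_tr+b_t$ with
$P_t$ bounded and cooperative and $b_t\ge0$. Proposition~\ref{prop:pos} gives
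$r\ge0$, and hence $\slack x\ge0$.
\end{proof}

\subsection{$L_1$ or $\mathcal H_\infty$-Robust Observer Design}

\subsubsection{Error Dynamics}

The comparison system of \cite[Eqs.~(29)--(30)]{KPY} is
\begin{equation}\label{eq:comp}
\tG:\quad z^+=\tA z+\tB d,\qquad \tB=[\tA_w\ \ \tA_v\ \ \tA_u],
\end{equation}
where
\begin{align*}
\tA&=|M_x|^*+|T|F_\phi+|L|F_\psi+|N|F^x_\rho, & \tA_w&=|M_w|+|N|F^w_\rho,\\
\tA_v&=|LV|+(\sigma I+|M_x|-|M_x|^*)|NV|, & \tA_u&=|N|F^u_\rho .
\end{align*}
Note that $\tA$ is cooperative and $\tB\ge0$.

\begin{lemma}[Comparison]\label{lem:comp}
Under the hypotheses of Theorem~\ref{thm:correct}, $0\le e_t\le z_t$, where $z$
solves \eqref{eq:comp} with $z_0=e_0$ and $d\equiv\delta$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:correct} gives $e\ge0$. Taking widths in \eqref{eq:obs} gives
$e=\delta_\xi+|NV|\delta_v$ and
\[
e^+=|M_x|^*e+(\sigma I-|M_x|^*)|NV|\delta_v+\sum_{(M,a)\in\mathcal P}|M|\delta_a .
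\]
Use $|M_v|\le|M_x||NV|+|LV|$, and bound $\delta_\phi,\delta_\psi,\delta_\rho$ by
Proposition~\ref{prop:slack}(ii). The result is $e^+\le\tA e+\tB\delta$. Now apply
Proposition~\ref{prop:pos} to $z-e$.
\end{proof}

Put $K=\sigma I-\tA$. Let $E_t=\tA^t$ in DT and $E_t=e^{\tA t}$ in CT, so that
$E_t\ge0$ by Proposition~\ref{prop:pos}. When $\tA$ is stable, we have
\begin{equation}\label{eq:RG}
R:=K^{-1}=\int_0^\infty E_t\ge0,\qquad G:=R\tB\ge0 .
\end{equation}
The matrix $G$ is the static gain of $\tG$.

\subsubsection{Observer Design}

Both design programs use the constraints
\[
\mathbf C:\ \left\{
\begin{aligned}
&\gamma>0,\qquad Q\succ0\text{ diagonal},\qquad \tilde T=Q-\tilde NC,\qquad
 \tilde M_x=\tilde TA-\tilde LC-\tilde NA_2,\\
&\Omega=|\tilde M_x|^*+|\tilde T|F_\phi+|\tilde L|F_\psi+|\tilde N|F^x_\rho,\\
&\Delta=|\tilde TW-\tilde NW_2|+|\tilde N|F^w_\rho,\qquad
 \Gamma=|\tilde N|F^u_\rho,\\
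&\Phi=|\tilde LV|+\sigma|\tilde NV|+(1-\sigma)Z,\qquad
 Z=(|\tilde M_x|-\tilde M_x^{\rm m})|NV|,\\
&\tilde N=QN\quad\text{if }\sigma=0\text{ and }V\ne0 .
\end{aligned}\right.
\]
Write $\Lambda=[\Delta\ \ \Phi\ \ \Gamma]$. Program $(\mathrm P_1)$ minimizes
$\gamma$ subject to $\mathbf C$ and
\begin{equation}\label{eq:P1}
\one^\top\Omega<\one^\top(\sigma Q-I),\qquad \one^\top\Lambda<\gamma\one^\top .
\end{equation}
Program $(\mathrm P_2)$ minimizes $\gamma$ subject to $\mathbf C$ and
\begin{equation}\label{eq:P2}
\begin{bmatrix}Q&\Omega&\Lambda&0\\ *&Q&0&I\\ *&*&\gamma I&0\\ *&*&*&\gamma I\end{bmatrix}\succ0
\ \ \text{(DT)},\qquad
\begin{bmatrix}\Omega+\Omega^\top&\Lambda&I\\ *&-\gamma I&0\\ *&*&-\gamma I\end{bmatrix}\prec0
\ \ \text{(CT)}.
\end{equation}

\begin{theorem}[$L_1$ or $\mathcal H_\infty$-Robust and ISS Design
{\cite[Theorem 2]{KPY}}]\label{thm:main}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, in DT or CT, and let
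$s\in\{1,2\}$. For admissible gains $(L,T,N)$ and $\gamma>0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $(\mathrm P_s)$ has a feasible point with objective $\gamma$ and
$\tilde X=QX$ for $X\in\{L,T,N\}$.
\item[(b)] $\tA$ is stable and $\|\tG\|_s<\gamma$.
\item[(c)] $\tA$ is stable and $\|G\|_s<\gamma$.
\end{enumerate}
Every feasible point of $(\mathrm P_s)$ gives admissible gains $X=Q^{-1}\tilde X$
for which the observer \eqref{eq:obs} is correct and ISS, with
\begin{equation}\label{eq:iss}
0\le e_t\le E_te_0+G\delta .
\end{equation}
The infimum of $(\mathrm P_s)$ equals the infimum of $\|\tG\|_s$ over all
admissible gains.
\end{theorem}

\begin{proof}
\textbf{Change of variables.} Where $\mathbf C$ does not impose $\tilde N=QN$, the
variable $N$ enters only through $Z$, which is then unused or zero. So we may
always impose it. A positive diagonal $Q$ can be pulled out on the left of
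$|\cdot|$ and $(\cdot)^{\rm m}$. Hence, with $\tilde X=QX$, the equations in
$\mathbf C$ amount to
\[
T+NC=I,\qquad \Omega=Q\tA,\qquad \Lambda=Q\tB .
\]
With $q=Q\one$, condition \eqref{eq:P1} becomes $q^\top K>\one^\top$ and
$q^\top\tB<\gamma\one^\top$. Condition \eqref{eq:P2} becomes $S\succ0$, where
\[
S=\begin{bmatrix}Q&-Q\tA&-Q\tB&0\\ *&Q&0&-I\\ *&*&\gamma I&0\\ *&*&*&\gamma I\end{bmatrix}
\ \text{(DT)},\qquad
S=\begin{bmatrix}QK+K^\top Q&-Q\tB&-I\\ *&\gamma I&0\\ *&*&\gamma I\end{bmatrix}
\ \text{(CT)}.
\]
Here we applied the congruence $\diag(I,-I,-I,I)$ in DT and changed the sign in
CT. In both cases, $S$ has nonpositive off-diagonal entries.

\medskip\noindent
\textbf{(a)$\Rightarrow$(b).} Let $H=q^\top z$ if $s=1$ and $H=z^\top Qz$ if $s=2$.
Let $\mathsf DH=H^+-\sigma H$ be its increment or derivative along
\eqref{eq:comp}. For some $\epsilon\in(0,\gamma)$ and all $z,d\ge0$,
\begin{equation}\label{eq:diss}
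\mathsf DH+\gamma^{1-s}\|z\|_s^s\le(\gamma-\epsilon)\|d\|_s^s .
\end{equation}
For $s=1$, this follows from $\mathsf DH=-q^\top Kz+q^\top\tB d$. For $s=2$,
evaluate the quadratic form of $S$ at $(z^+,z,d,z/\gamma)$ in DT and at
$(z,d,z/\gamma)$ in CT. In both cases it equals
$\gamma\|d\|_2^2-\gamma^{-1}\|z\|_2^2-\mathsf DH$, and it is at least
$\epsilon\|d\|_2^2$ because $S\succ0$.

By Proposition~\ref{prop:pos}, $z$ stays nonnegative when $z_0,d\ge0$. For $d=0$,
\eqref{eq:diss} makes $H$ decay exponentially from every $z_0\ge0$. These vectors
span $\mathbb R^n$, so $\tA$ is stable. For $z_0=0$ and $d\ge0$, integrating
\eqref{eq:diss} gives
$\|z\|_{\ell_s}^s\le\gamma^{s-1}(\gamma-\epsilon)\|d\|_{\ell_s}^s$. The same bound
holds for signed $d$, since $|z|$ is at most the response to $|d|$
(Proposition~\ref{prop:pos}, with inputs $|d|\pm d$). Thus $\|\tG\|_s<\gamma$.

\medskip\noindent
\textbf{(b)$\Rightarrow$(c).} The response $z$ to a constant input $d$, from
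$z_0=0$, converges to $Gd$. Switching the input off at time $\tau$ shows that
$\frac1\tau\int_0^\tau\|z_t\|_s^s\le\|\tG\|_s^s\|d\|_s^s$. Letting $\tau\to\infty$
gives $\|G\|_s\le\|\tG\|_s$.

\medskip\noindent
\textbf{(c)$\Rightarrow$(a).} Since $R$ is nonnegative and invertible, $R$ and
$R^\top$ map positive vectors to positive vectors.

For $s=1$, take $q=(1+\epsilon)R^\top\one$ with $\epsilon>0$ and
$(1+\epsilon)\|G\|_1<\gamma$. Then $q^\top K=(1+\epsilon)\one^\top>\one^\top$ and
$q^\top\tB=(1+\epsilon)\one^\top G<\gamma\one^\top$.

For $s=2$, consider the linear system
\[
\gamma\begin{bmatrix}a\\b\end{bmatrix}
=\begin{bmatrix}0&G^\top\\G&0\end{bmatrix}\begin{bmatrix}a\\b\end{bmatrix}
+\begin{bmatrix}G^\top\one+\one\\R\one+\one\end{bmatrix}.
\]
Its square matrix is nonnegative and has norm $\|G\|_2<\gamma$, so the Neumann
series gives a solution with $a,b>0$. Put
\[
\chi=R(\tB a+\one)>0,\qquad p=R^\top(b+\one)>0,\qquad Q=\diag(p_i/\chi_i).
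\]
Then $Q\chi=p$, and
\[
K\chi-\tB a=\one,\qquad K^\top p-b=\one,\qquad
\gamma a-\tB^\top p=\one,\qquad \gamma b-\chi=\one .
\]
Multiplying out gives
\[
S\,(\chi,\chi,a,b)=(Q\one,\one,\one,\one)\ \ \text{(DT)},\qquad
S\,(\chi,a,b)=(Q\one+\one,\one,\one)\ \ \text{(CT)}.
\]
By Proposition~\ref{prop:dd}, $S\succ0$.

\medskip\noindent
\textbf{Correctness, ISS and optimality.} A feasible point gives admissible gains
by the change of variables, and a stable $\tA$ by (b). Theorem~\ref{thm:correct}
gives correctness. Lemma~\ref{lem:comp} and \eqref{eq:RG} give
\[
0\le e_t\le E_te_0+\Big(\int_0^tE_\tau\Big)\tB\delta\le E_te_0+G\delta .
\]
Since $\|E_t\|_2$ decays exponentially, the observer is ISS. The two infima agree
because (a) and (b) are equivalent for all admissible gains and all $\gamma>0$.
\end{proof}

\begin{remark}[Relation to the Printed Statement]\label{rem:reading}
Theorem~\ref{thm:main} contains the sufficiency stated in \cite[Theorem 2]{KPY} and
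the necessity asserted in its proof. Four points need comment.
\begin{enumerate}
\item The printed constraint for $Z$ has $NV$ in place of $|NV|$. The comparison
system and the proof in \cite{KPY} use $|NV|$. Section~\ref{sec:ex} shows that the
printed form certifies false bounds.
\item The inequalities are strict, so a feasible $\gamma$ can always be decreased,
and the minimum must be read as an infimum. A feasible point within $\epsilon$ of
the infimum gives gains within $\epsilon$ of optimal. Optimal gains, when they
exist, satisfy (a) for every $\gamma$ above the infimum.
\item As in the abstract and the proof in \cite{KPY}, the gain being minimized is
that of the comparison system. The nonlinear error is bounded through
\eqref{eq:iss}, which gives $\limsup_t\|e_t\|_s\le\gamma\|\delta\|_s$.
\item The definition of ISS in \cite{KPY} lists only $\delta_w$ and $\delta_v$,
but the observer there uses $\un u,\ov u$, and its comparison system is also driven
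by $\delta_u$. We follow the comparison system. The term in $\delta_u$ vanishes if
$|N|F^u_\rho=0$, or if the known $u_t$ replaces both input bounds in
$\ov\rho,\un\rho$, which leaves the proofs unchanged.
\end{enumerate}
\end{remark}

\section{Illustrative Example}\label{sec:ex}

Consider the scalar CT system $\dot x=0$, $y=x-v$. Here $C=1$, $V=-1$, and all
other data in \eqref{eq:plant} and Assumption~\ref{as:2} vanish. Take $L=1$ and
$T=N=\frac12$, so that $M_x=-1$ and $M_v=-\frac12$. The framer error satisfies
$\dot e=-e+\delta_v$ exactly, and this system has $L_1$ and $\mathcal H_\infty$
gain $1$.

With $NV$ in place of $|NV|$, we would get $Z=-Q$, and hence $\Lambda=0$ and
$\Omega=-Q$. Both programs would then accept these gains for every $\gamma>0$, with
any $Q>\max\{1,1/(2\gamma)\}$. With $|NV|$, we have $\tA=-1$ and $\tA_v=2$. By
Theorem~\ref{thm:main}, both programs accept these gains exactly when $\gamma>2$,
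which is a valid bound.

\section{Conclusion and Future Work}

We proved the design theorem of \cite{KPY}, read as in Remark~\ref{rem:reading},
for both norms and both time domains. The slacks of the observer form a positive
system, which gives correctness. The static gain of the comparison system
determines both norms and supplies explicit certificates for both programs. The
example shows that the comparison system can overestimate the gain of the true
error. Quantifying this gap for nonlinear plants is a natural next question.

\end{document}
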